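\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{How Many Graph Topologies Can Randomized Smoothing Certify?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized smoothing protects a graph classifier against topology attacks by flipping vertex pairs at random and taking a vote. A class can be certified only if the base classifier still recognizes it after the noise. We determine how many classes of $n$-vertex sparse graphs can pass this test, optimizing over all isomorphism-invariant base classifiers. At any fixed noise level, the logarithm of this number is $O(1)$ for bounded degree, $\Theta(n^{1/4}\log n)$ for trees, $\Theta(\sqrt{n/\log n}\,\log\log n)$ for planar graphs, and $\Theta(\sqrt{n\log n})$ for bounded degeneracy. The upper bounds hold already at radius zero, so no better network or tighter certificate can exceed them. The matching constructions are certified at logarithmic radius by the existing certificate.
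\end{abstract}

\section{Introduction}
The inputs of graph classification are often sparse. Molecules have bounded degree, parse structures are trees, and many spatial networks are planar. Since a few edge changes can fool a graph neural network, one would like predictions on such inputs to come with a robustness certificate.

Gao, Hu and Gong \cite{gao} obtain one by randomized smoothing. They keep the status of each vertex pair with probability $\beta$ and flip it otherwise. They then run a base classifier on the noisy graph, and certify a label if its probability exceeds $1/2$. They test the method by sorting graphs into eight topologies, such as cycles, stars, wheels and grids.

The method accepts any base classifier, and its certificate might be sharpened using knowledge of that classifier. This raises the question of how far beyond eight topologies it can go. Edit distance is no obstacle, since there are $2^{\Theta(n)}$ trees on $n$ vertices and a ball of constant radius contains only polynomially many graphs. However, a graph classifier does not see vertex names. It has to find $O(n)$ true edges among $\Theta(n^2)$ false ones without knowing where to look.

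We answer the question for the standard sparse families, up to a constant factor in the exponent (Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item We bound the number of classes that any invariant base classifier can recognize under the noise. The bounds make no assumption on architecture, training or running time.
\item We construct classification tasks that match the bounds. The certificate of \cite{gao} certifies them at radius $\Omega(\log n)$.
\item We show that the same bounds limit how many graphs a two-class model can memorize with a certificate. We also show that edge insertions cause the loss: deletion-only noise certifies $\exp(\Omega(n/\log^4n))$ classes of forests.
\end{itemize}

\begin{table}[t]
\caption{Logarithm of the number of $n$-vertex graphs and of certifiable classes}
\label{tab}
\centering
\begin{tabular}{lll}
\hline
Family & Graphs & Certifiable classes\\
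\hline
Maximum degree $4$ & $\Theta(n\log n)$ & $O(1)$\\
Trees, forests & $\Theta(n)$ & $\Theta(n^{1/4}\log n)$\\
Planar & $\Theta(n)$ & $\Theta(\sqrt{n/\log n}\,\log\log n)$\\
$d$-degenerate, $d\ge2$ & $\Theta(n\log n)$ & $\Theta(\sqrt{n\log n})$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:eval} derives its consequences for certified accuracy, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
We draw on two lines of research, one on smoothing certificates and one on inference from noisy unlabeled data.

\subsection{Randomized Smoothing on Graphs}
The Neyman--Pearson certificate \cite{cohen} was carried to discrete inputs in \cite{lee} and to graphs in \cite{jia,wang,gao}. Bojchevski et al.\ \cite{boj} allow different insertion and deletion rates, with the aim of preserving sparsity. Wang et al.\ \cite{wang} prove tightness when nothing is known about the network, and suggest using such knowledge to do better. Later work exploits message passing \cite{scholten} and symmetry \cite{sg,ssg}. These results concern what can be certified once the vote is confident. Known negative results bound the radius in continuous spaces \cite{yang} or describe how smoothing shrinks decision regions \cite{moha}. To our knowledge, the number of graph classes that admit a confident vote has not been determined before.

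\subsection{Inference from Noisy Unlabeled Data}
The closest problem is Makur's noisy permutation channel \cite{makur}, which corrupts a string and then shuffles it. Tang and Polyanskiy \cite{tp} found its capacity for strictly positive noise. Over a fixed alphabet it carries $O(\log n)$ bits. We follow the plan of their converse, which replaces shuffled symbols by independent ones and then covers the resulting laws. For the first step we use a permanent inequality of Han and Niles-Weed \cite{hnw}. For graphs, one permutation acts on rows and columns together, and this accounts for most of our work.

Shuffled graph classification was formalized in \cite{vp}, and reconstruction from several noisy unlabeled copies is studied in \cite{ms}. Detecting a planted graph in a random graph is treated in \cite{eh,aalrs}. Our bounded-degree case is a second-moment estimate of the kind used there, and we claim little novelty for it. The other three rows of Table~\ref{tab} are the main results.

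\section{Certifiable Classes for Graph Classification}\label{sec:main}
We first fix the model, then prove the upper bounds, and finally give the constructions.

\subsection{Notations and Classification Model}
Graphs are simple and undirected, and carry no node features other than those computed from the input graph. A graph is \emph{$d$-degenerate} if each subgraph has a vertex of degree at most $d$. In that case any $t$ vertices span at most $dt$ edges. Forests are $1$-degenerate and planar graphs are $5$-degenerate.

A base classifier $f$ maps graphs to labels and may be randomized. We assume only that it is \emph{invariant}, meaning that isomorphic inputs give the same output law.

Fix $0<q<p<1$. The noisy graph $\widetilde G$ contains each edge of $G$ with probability $p$ and each non-edge with probability $q$, independently. The noise of \cite{gao} is $p=\beta$, $q=1-\beta$, and general $(p,q)$ is that of \cite{boj}. Put
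\[
\chi=\frac{(p-q)^2}{q(1-q)},\qquad \lambda=\max\Big\{\frac pq,\frac{1-q}{1-p}\Big\}.
\]
A label $c$ is \emph{$\gamma$-attained} at $G$ if $\Pr(f(\widetilde G)=c)\ge\gamma$. For a family of $n$-vertex graphs, $K_\gamma$ is the maximum over $f$ of the number of labels that are $\gamma$-attained at some member of the family.

Throughout, $n$ is large and logarithms are natural. Constants such as $C$ do not depend on $n$, $G$ or $f$, and may change from line to line.

\subsection{Attack Model}
The attacker flips at most $r$ vertex pairs. The smoothed classifier returns the most likely value of $f(\widetilde G)$, whose probability we denote by $p_A$. The algorithm of \cite{gao} estimates $p_A$ from $M$ samples. It abstains unless a lower bound of confidence $1-\alpha$ exceeds $1/2$. Thus at most $K_{1/2}$ classes can be validly certified by it.

Conversely, one flip changes the probability of each noisy graph by a factor of at most $\lambda$. So the prediction survives $r$ flips whenever
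\begin{equation}\label{eq:radius}
\lambda^r(1-p_A)<1/2.
\end{equation}
The Neyman--Pearson certificate is optimal given $p_A$, so it certifies at least this radius.

\subsection{Bounding the Number of Certifiable Classes}

\begin{theorem}\label{thm}
Fix $0<q<p<1$, $\gamma\in(0,1)$, $A>0$ and an integer $d\ge2$. Let
\[
\Phi(n)=\begin{cases}
n^{1/4}\log n&\text{for trees or forests},\\
\sqrt{n/\log n}\,\log\log n&\text{for planar graphs},\\
\sqrt{n\log n}&\text{for $d$-degenerate graphs}.
\end{cases}
\]
For each of these families and all large $n$,
\[
\Phi(n)/C\le\log K_{1-n^{-A}}\le\log K_\gamma\le C\,\Phi(n).
\]
For $d$-degenerate graphs of maximum degree at most $\sqrt n$, and in particular for graphs of bounded degree, $K_\gamma\le C$.
\end{theorem}

For laws on a finite set, let $R(P\|Q)=\sum_yP(y)^2/Q(y)$. This quantity is multiplicative over independent coordinates. By Cauchy--Schwarz,
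\begin{equation}\label{eq:cs}
Q(f=c)\ge P(f=c)^2/R(P\|Q).
\end{equation}
We use (\ref{eq:cs}) to pass from each input to a short list of reference laws. If each attained label has probability at least $\delta$ under some law on the list, then
\begin{equation}\label{eq:count}
\#\{\text{attained labels}\}\le\#\{\text{laws on the list}\}/\delta.
\end{equation}
By invariance, laws that differ only by renaming vertices count as one.

The reference laws have the following form. Partition the vertices of a graph $H$ into a \emph{core} $S$ and nonempty sets $U_1,\dots,U_k$. Assume that each vertex outside $S$ has fewer than $2d$ neighbors in $S$, where $d\ge1$ is fixed. The \emph{column} of $v\notin S$ is its noisy adjacency vector to $S$. Its law $\mu_v$ is determined by the neighbors of $v$ in $S$. With $\Lambda=\lambda^{4d}$, we have $\mu_v\le\Lambda\mu_w$ pointwise for all $v,w\notin S$. Let $\nu_i$ be the average of $\mu_v$ over $U_i$.

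Under the law $Q(H[S];\nu_1,\dots,\nu_k)$, the core carries a noisy copy of $H[S]$, each vertex of $U_i$ draws its column from $\nu_i$, and each pair outside $S$ is an edge with probability $q$. All these choices are independent. We use the same notation with other column laws in place of the $\nu_i$.

\begin{lemma}\label{lem:shuffle}
Let $P$ be the law of $\widetilde H$ after independent uniform permutations of $U_1,\dots,U_k$. Then
\[
R\big(P\,\|\,Q(H[S];\nu_1,\dots,\nu_k)\big)\le C^k\,\E(1+\chi)^{I(\sigma)}.
\]
Here $\sigma$ consists of independent random permutations of the sets $U_i$, and $I(\sigma)$ counts the edges of $H-S$ that $\sigma$ maps to edges. The permutation of $U_i$ sends any $j$ given vertices to $j$ prescribed images with probability at most $(B/|U_i|)^j$, where $B=e\Lambda^4$.
\end{lemma}
\begin{IEEEproof}
For $v,w\in U_i$ put
\[
\kappa(v,w)=\sum_y\frac{\mu_v(y)\mu_w(y)}{\nu_i(y)}\in[1/\Lambda,\Lambda].
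\]
Expand $P^2$ as an average over two permutations and sum over the independent coordinates. A pair outside $S$ contributes $1+\chi$ if it is an edge under both permutations, and $1$ otherwise. So $R$ is the mean of $(1+\chi)^{I(\sigma)}\prod_v\kappa(v,\sigma v)$ over uniform $\sigma$. We give the permutation of $U_i$ the law proportional to $\prod_{v\in U_i}\kappa(v,\sigma v)$. It remains to bound its normalizing constant and its probabilities.

Let $u=|U_i|$. The matrix $\kappa/u$ on $U_i$ is positive semidefinite and doubly stochastic. For such a matrix with eigenvalues $1=x_1>x_2\ge\dots\ge x_u$, Han and Niles-Weed \cite[Sec.~1.2]{hnw} prove
\[
\frac{u^u}{u!}\operatorname{Perm}(\kappa/u)\le\prod_{j\ge2}(1-x_j)^{-1}.
\]
The left side is our normalizing constant. All entries are at least $1/(\Lambda u)$, so $x_2\le1-1/\Lambda$. The trace is at most $\Lambda$. Hence the right side is at most $\exp(\Lambda\sum_{j\ge2}x_j)\le e^{\Lambda^2}$.

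Exchanging two images changes the weight of a permutation by a factor of at most $\Lambda^4$. So, given the images of $t$ vertices, another vertex takes any given image with probability at most $\Lambda^4/(u-t)$. The claim follows from $u(u-1)\cdots(u-j+1)\ge(u/e)^j$.
\end{IEEEproof}

The next lemma is Maurey's sampling argument \cite{pisier}.

\begin{lemma}\label{lem:sample}
Let $u=|U_i|$. For every integer $\ell\ge1$, some average $\hat\nu_i$ of $\ell$ laws $\mu_v$ with $v\in U_i$, repetitions allowed, satisfies $R(\nu_i^{\otimes u}\|\hat\nu_i^{\otimes u})\le\exp(\Lambda^2u/\ell)$.
\end{lemma}
\begin{IEEEproof}
Choose the $\ell$ vertices independently and uniformly. Since $\hat\nu_i\ge\nu_i/\Lambda$,
\[
R(\nu_i\|\hat\nu_i)-1\le\Lambda\sum_y\frac{(\hat\nu_i(y)-\nu_i(y))^2}{\nu_i(y)}.
\]
The mean of the right side is at most $\Lambda\,\E\kappa(v,v)/\ell\le\Lambda^2/\ell$. Fix a choice that meets this bound and take the $u$-th power.
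\end{IEEEproof}

The third lemma shows that the edges outside a small core are almost invisible. The core is built by a closure step familiar from kernelization \cite{drange}.

\begin{lemma}\label{lem:core}
Let $G$ be $d$-degenerate on $n$ vertices and let $\Delta\ge\sqrt n$. There is a core $S$ with $|S|\le4dn/\Delta$ such that each other vertex has fewer than $2d$ neighbors in $S$ and, with the single class $U=V(G)\setminus S$,
\[
R\big(P\,\|\,Q(G[S];\nu)\big)\le\exp\big(Ce^{C\Delta^2/n}\big).
\]
If all degrees are at most $\Delta$, then $S$ is empty.
\end{lemma}
\begin{IEEEproof}
Start with the $s\le2dn/\Delta$ vertices of degree above $\Delta$. While some other vertex has at least $2d$ neighbors in the set, add it. After $t$ additions the set spans at least $2dt$ and at most $d(s+t)$ edges. Hence $t\le s$, which gives the size bound and $|U|\ge n/2$.

Apply Lemma~\ref{lem:shuffle} and put $z=(1+\chi)^d$. Among the edges counted by $I(\sigma)$, take a minimal subset that covers all their endpoints. It is a union $F$ of vertex-disjoint stars, and $I(\sigma)\le d|V(F)|$. Therefore
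\[
(1+\chi)^{I(\sigma)}\le\sum_Fz^{|V(F)|}\,\I(\sigma F\subseteq G[U]),
\]
where $F$ ranges over all such unions in $G[U]$, including the empty one.

Let $W_j=2dn\Delta^{j-1}$. A star with $j\ge1$ edges has at most $\sum_{v\in U}\deg(v)^j\le W_j$ embeddings in $G[U]$, and there are at most $W_j/j!$ such stars. The probability that $\sigma F\subseteq G[U]$ is at most the product of $W_j(2B/n)^{j+1}$ over the stars of $F$. Summing over all sets of stars gives
\[
\log\E(1+\chi)^{I(\sigma)}\le\sum_{j\ge1}\frac{W_j^2}{j!}\Big(\frac{2zB}n\Big)^{j+1}\le Ce^{C\Delta^2/n}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds, except for forests]
Let $c$ be $\gamma$-attained at $G$. By invariance, $P(f=c)\ge\gamma$.

\emph{Maximum degree at most $\sqrt n$.} Take $\Delta=\sqrt n$. The core is empty, so the only reference law is the random graph $G(n,q)$. It gives $c$ probability at least $\gamma^2/C$, and (\ref{eq:count}) applies.

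In the next two cases take $\Delta=\eta\sqrt{n\log n}$, with $\eta>0$ small enough that Lemma~\ref{lem:core} gives $R\le\exp(n^{1/4})$. Then $|S|\le s:=\lceil C\sqrt{n/\log n}\rceil$. Apply Lemma~\ref{lem:sample} and use (\ref{eq:cs}) twice. Under $Q(G[S];\hat\nu)$, the label $c$ has probability at least
\begin{equation}\label{eq:delta}
\gamma^4\exp(-2n^{1/4}-\Lambda^2n/\ell).
\end{equation}
This law is determined by $G[S]$ and the $\ell$ sampled neighborhoods in $S$.

\emph{Bounded degeneracy.} Take $\ell=s$. There are at most $ds$ core edges and $\ell$ neighborhoods of size below $2d$, so there are $n^{O(s)}$ laws. Now (\ref{eq:count}) and (\ref{eq:delta}) give $\log K_\gamma=O(\sqrt{n\log n})$.

\emph{Planar graphs.} Take $\ell=\lceil\sqrt{n\log n}\rceil$, and keep one representative vertex for each distinct sampled neighborhood. At most $s+1$ of these neighborhoods have size below two. At most $3s$ have size two, since they form the edges of a planar graph on $S$. If $x$ have size at least three, the edge bound for bipartite planar graphs gives $3x\le2(s+x)$, so $x\le2s$.

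Thus $S$ and the representatives induce a planar graph on at most $7s+1$ vertices. Up to isomorphism there are $2^{O(s)}$ such graphs \cite{turan}, even with $S$ marked. The multiplicities of the representatives have at most
\[
\binom{\ell+6s+1}{6s+1}=\exp(O(s\log\log n))
\]
choices. Since (\ref{eq:delta}) is $e^{-O(s)}$, we get $\log K_\gamma=O(s\log\log n)$.
\end{IEEEproof}

For forests the core can have about $\sqrt n$ vertices, which is too many to describe. We therefore shuffle the core as well. The obstacle is that the noisy degrees partly identify its vertices. We show that all this information can be encoded in a coloring with few colors.

\begin{IEEEproof}[Proof of the upper bound for forests]
Let $c$ be $\gamma$-attained at a forest $G$, and put $m=n^{1/4}$. Apply Lemma~\ref{lem:core} with $d=1$ and $\Delta=\sqrt n$. Then $|S|\le4\sqrt n$, and each vertex of $U$ has at most one neighbor in $S$. By (\ref{eq:cs}), $c$ has probability $\Omega(1)$ under $Q(G[S];\nu)$.

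\emph{Step 1: an exponential family.} Let $\mu_0$ be the law of a column $y$ with independent Bernoulli$(q)$ entries. For $h\in S$ set
\[
\xi_h(y)=\frac{(p-q)(y_h-q)}{q(1-q)}.
\]
Under $\mu_0$ these variables are independent, bounded and centered. A neighbor of $h$ has column law $\mu_0(1+\xi_h)$.

Write the fraction of $U$ adjacent to $h$ as $(a_h+\theta_h)/\sqrt n$, with $a_h$ an integer and $0\le\theta_h<1$. These fractions sum to at most one. Define
\[
D=1+\sum_h\frac{a_h\xi_h}{\sqrt n},\quad N=\sum_h\frac{\theta_h\xi_h}{\sqrt n},\quad X=\frac ND.
\]
Then $\bar\nu=\mu_0D$ is a law and $\nu=\bar\nu(1+X)$. The function $D$ is a convex combination of $1$ and the $1+\xi_h$, so it lies between two positive constants. Also $|N|\le C$, and by independence $\E_{\mu_0}N^4\le C|S|^2/n^2\le C/n$. Hence $|X|\le C$, $\E_{\bar\nu}X=0$ and $\E_{\bar\nu}X^4\le C/n$.

Let $\nu'=\bar\nu e^X/\zeta$, where $\zeta=\E_{\bar\nu}e^X=1+O(n^{-1/2})$. We have $\nu'\ge\bar\nu/C$ and $|\nu'-\nu|\le C\bar\nu\,(X^2+n^{-1/2})$. It follows that $R(\nu\|\nu')\le1+C/n$. There are at most $n$ columns, so by (\ref{eq:cs}) the label $c$ has probability at least a constant $\gamma'>0$ under $Q'=Q(G[S];\nu')$.

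Under $Q'$, the columns $(y_v)_{v\in U}$ have probability
\begin{equation}\label{eq:exp}
\zeta^{-|U|}\prod_{v\in U}\bar\nu(y_v)\prod_{h\in S}e^{\theta_hZ_h},
\end{equation}
where $Z_h=n^{-1/2}\sum_v\xi_h(y_v)/D(y_v)$. The summands are independent and bounded, so $\operatorname{Var}Z_h\le C$. The mean is
\[
\E Z_h=\frac{|U|}{\zeta\sqrt n}\,\E_{\mu_0}[\xi_he^X].
\]
The last expectation equals $p-q$ times the mean change of $e^X$ when $y_h$ goes from $0$ to $1$. Flipping $y_h$ changes $N$ by $O(n^{-1/2})$ and $D$ by $O(a_hn^{-1/2})$. So it changes $e^X$ by $O(n^{-1/2}(1+a_h|N|))$. Since $\E_{\mu_0}|N|\le C/m$, we obtain
\begin{equation}\label{eq:Z}
\E Z_h^2\le C\quad\text{whenever }a_h\le m.
\end{equation}

\emph{Step 2: replacing the columns by colors.} Given the columns, draw independent Poisson variables $j_h$. The mean of $j_h$ is $\theta_hZ_h$ if $Z_h\ge0$, and $(1-\theta_h)|Z_h|$ otherwise. Give $h$ the color $(a_h,\I(Z_h\ge0),j_h)$.

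In the joint law of columns and colors, the factor $e^{\theta_hZ_h}$ of (\ref{eq:exp}) becomes, in the two cases,
\[
\theta_h^{j_h}\cdot\frac{Z_h^{j_h}}{j_h!}\qquad\text{or}\qquad(1-\theta_h)^{j_h}\cdot\frac{e^{Z_h}|Z_h|^{j_h}}{j_h!}.
\]
The factors containing $\theta$ do not involve the columns, so they cancel when we condition on the colors. Moreover, $\bar\nu$ and the functions $Z_h$ are defined from the $a_h$ alone. Hence the conditional law of the columns is determined by the colors. The rule that determines it does not depend on $G$ and commutes with renaming $S$.

Define a classifier $f'$ on colored graphs as follows. It adds vertices until there are $n$, draws their columns by this rule, joins each pair of new vertices with probability $q$, and applies $f$. On colorings that never occur it returns a fixed label. This classifier is invariant under color-preserving isomorphisms and is the same for all $G$. The colors are independent of the noise inside $S$. So, averaged over the coloring, $f'$ outputs $c$ on the noisy $G[S]$ with probability at least $\gamma'$.

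\emph{Step 3: the sizes of the color classes.} Give the color $(a,\cdot,j)$ the weight $(1+a)(1+j)^2$. Let $W$ be the total weight of the vertices with $a_h\le m$. By (\ref{eq:Z}),
\[
\E W\le C\sum_{h\in S}(1+a_h)\le Cm^2.
\]
Also $|Z_h|\le C\sqrt n$, so $\E\sum_hj_h\le Cn$. By Markov's inequality, with probability at least $1-\gamma'/2$ we have $W\le C'm^2$ and all $j_h\le n^2$. Fix such a coloring for which $f'$ outputs $c$ with probability at least $\gamma'/2$.

Let its nonempty classes have sizes $t_1,\dots,t_k$. We claim that
\begin{equation}\label{eq:classes}
k\le Cm,\qquad\sum_i\sqrt{t_i}\le Cm\sqrt{\log n}.
\end{equation}
Since $\sum_ha_h\le m^2$, the vertices with $a_h>m$ contribute at most $m$ to either quantity. Consider the colors with $a\le m$. At most $2\sum_{j\ge0}m/(1+j)^2\le4m$ of them have weight at most $m$, and at most $W/m$ heavier ones are used. This proves the first bound. Their reciprocal weights sum to $O(\log n)$, so Cauchy--Schwarz bounds their contribution to $\sum_i\sqrt{t_i}$ by $O(\sqrt{W\log n})$. This proves the second.

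\emph{Step 4: a core inside the core.} Root each tree of $G[S]$ and split each color class by depth modulo $3$. Call the resulting nonempty classes $V_1,\dots,V_k$ and their sizes $t_i$. The bounds (\ref{eq:classes}) still hold with a larger $C$.

Put $\Delta_i=\sqrt{t_i\log n}$. Let $T$ be the set of vertices that have more than $\Delta_i$ children in $V_i$ for some $i$. Each vertex has at most one parent, so
\[
|T|\le\sum_it_i/\Delta_i\le Cm,\qquad\sum_i\Delta_i\le Cm\log n.
\]
Obtain $H$ from $G[S]$ by deleting the edge from each vertex of $T$ to its parent. Passing from the noisy $G[S]$ to the noisy $H$ has $R\le(1+\chi)^{|T|}$. In $H$, the set $T$ spans no edge, and every other vertex has at most one neighbor in $T$.

Apply Lemma~\ref{lem:shuffle} to $H$, with core $T$ and the nonempty sets $U_i=V_i\setminus T$. Permuting these sets preserves colors, so it does not affect $f'$. It also preserves depth modulo $3$. Hence the edge from $v$ to its parent $w$ is mapped to an edge only if $\sigma v$ is a child of $\sigma w$.

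Split $I(\sigma)=I_0+I_1+I_2$ according to the depth of $v$ modulo $3$. To bound $I_b$, condition on the permutations of all classes of the other two residues. This fixes $\sigma w$, which is not in $T$. So each $v\in U_i$ of residue $b$ is counted only if its image lies in a fixed set of size at most $\Delta_i$. Let $z=(1+\chi)^3$. Expanding $z^{I_b}$ over subsets of the counted vertices gives
\[
\E z^{I_b}\le\prod_i\Big(1+\frac{zB\Delta_i}{|U_i|}\Big)^{|U_i|}\le e^{Cm\log n}.
\]
By H\"older's inequality and $k\le Cm$, the bound of Lemma~\ref{lem:shuffle} is $e^{O(m\log n)}$.

Finally, apply Lemma~\ref{lem:sample} to each $U_i$ with $\ell_i=\lceil t_i/\Delta_i\rceil$. This step has $R\le\exp(\Lambda^2\sum_i\Delta_i)$ and uses $\sum_i\ell_i\le Cm$ samples. After three uses of (\ref{eq:cs}), $f'$ outputs $c$ with probability $e^{-O(m\log n)}$ under the resulting law.

That law is specified by the colors in $T$, the color and size of each $U_i$, and at most one vertex of $T$ for each sample. These are $O(m)$ items with $n^{O(1)}$ values each. Applying (\ref{eq:count}) to $f'$ gives $\log K_\gamma=O(m\log n)$.
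\end{IEEEproof}

\subsection{Achieving the Bounds}
For a pair $xy$, let
\[
Y_{xy}=\frac{\I(xy\in\widetilde G)-q}{p-q}.
\]
These variables are independent and bounded, and $\E Y_{xy}=\I(xy\in G)$. Below, $L$ is a large constant depending on $p,q,A$. All three classifiers are deterministic and invariant. They return a default label when a decoding step fails.

\begin{IEEEproof}[Proof of the lower bounds]
Put $\tau=\lceil L\sqrt{n\log n}\rceil$ and $\ell=\lfloor n/(5\tau)\rfloor$. By Hoeffding's inequality, with probability at least $1-n^{-A}/2$, every sum $\sum_{v\ne x,y}Y_{xv}Y_{yv}$ is within $\tau/4$ of the number of common neighbors of $x$ and $y$ in $G$. The first two constructions use this event, and are padded to $n$ vertices with isolated vertices.

\emph{Bounded degeneracy.} Take any graph with $\ell$ vertices and $2\ell$ edges, and replace each edge by $\tau$ paths of length two. The result is $2$-degenerate. The ends of an original edge have $\tau$ common neighbors, and all other pairs have at most two. So the classifier recovers the original graph up to isomorphism. The number of labels is at least
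\[
\frac1{\ell!}\binom{\ell(\ell-1)/2}{2\ell}=e^{\Omega(\ell\log\ell)}=e^{\Omega(\sqrt{n\log n})}.
\]

\emph{Planar graphs.} Take a path $x_0x_1\cdots x_{2\ell}$ and again replace its edges by paths of length two. Use $3\tau$ paths for $x_0x_1$, use $\tau_i\in[\tau,2\tau]$ paths for $x_{2i-1}x_{2i}$, and use $\tau$ paths for every other edge. The result is planar, and the estimates above identify $x_0,\dots,x_{2\ell}$ in order.

Let $\hat\tau_i=\sum_vY_{x_{2i-1}v}Y_{x_{2i}v}$, where $v$ ranges over the vertices other than $x_0,\dots,x_{2\ell}$. The summands are independent over all $i$ and $v$. Hoeffding's inequality and a union bound over the $2^\ell$ sign patterns give $\sum_i|\hat\tau_i-\tau_i|\le C\ell\sqrt n$, except with probability $e^{-\ell}$.

At most $(C'\sqrt n)^\ell$ integer vectors lie within $1$-norm distance $2C\ell\sqrt n$ of a given one. A greedy choice therefore gives at least
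\[
\big(\tau/(C'\sqrt n)\big)^\ell=e^{\Omega(\ell\log\log n)}
\]
vectors $(\tau_i)$ at larger pairwise distances. The classifier returns the one nearest to $(\hat\tau_i)$.

\emph{Trees.} Let $\omega=\lceil L_0\sqrt n\rceil$. We choose first a large constant $L_0$, then $L$, and then a small constant $\eta>0$. A \emph{scale} is a power of two $\Gamma\in[n^{1/16},n^{1/8}]$, and its \emph{levels} are the integers $a\in[\Gamma,2\Gamma)$. For these levels put
\[
b_a=\Big\lfloor\frac{\eta n^{1/4}}{\Gamma\log n}\Big\rfloor,\qquad s_a=\lceil L\log n\rceil\,b_a.
\]
Level $a$ has $b_a$ \emph{bundles}. Each bundle consists of $s_a$ \emph{hubs}, and each of these hubs has $a\omega$ pendant leaves.

Divide the levels of each scale into eight equal groups, and create $g=b_\Gamma\Gamma/8$ \emph{connectors} for that scale. Join each connector to all hubs of one bundle from each group, using every bundle exactly once. A scale uses $O(LL_0\eta^2n/\log n)$ vertices and there are $\Theta(\log n)$ scales, so at most $n$ vertices are used if $\eta$ is small. Join all connectors and all unused vertices in a single path. The result is a tree.

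Its label is the multiset of the connectors' level sets. Since $g\le n^{1/4}$ and $\Gamma^8\ge\sqrt n$, the number of choices at one scale is at least
\[
\frac1{g!}\Big(\frac{g!}{(b_\Gamma!)^{\Gamma/8}}\Big)^8\ge\frac{(\Gamma/(8e))^{8g}}{g^g}\ge n^{g/5}.
\]
Every scale has $g=\Omega(n^{1/4}/\log n)$. Together the scales give $\exp(\Omega(n^{1/4}\log n))$ labels. We show that Algorithm~\ref{alg} recovers the label.

\begin{algorithm}[t]
\caption{Base Classifier for the Tree Construction}
\label{alg}
\begin{algorithmic}[1]
\STATE $\mathcal H\leftarrow\{h:\sum_{v\ne h}Y_{hv}\ge n^{9/16}/2\}$
\FOR{each $x\notin\mathcal H$}
\STATE for $h\in\mathcal H$: $\hat a(h,x)\leftarrow$ the integer nearest to $\omega^{-1}\sum_{v\notin\mathcal H\cup\{x\}}Y_{hv}$
\STATE for each level $a$: $T(x,a)\leftarrow\sum_{h\in\mathcal H}\I(\hat a(h,x)=a)\,Y_{hx}$
\STATE $\mathcal L(x)\leftarrow\{a:T(x,a)>s_a/2\}$
\ENDFOR
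\RETURN the multiset of nonempty sets $\mathcal L(x)$
\end{algorithmic}
\end{algorithm}

Hubs have degree at least $n^{9/16}$, and all other vertices have degree at most $n^{1/4}$. So line 1 finds exactly the hubs, except with probability $\exp(-\Omega(n^{1/8}))$. It therefore suffices to analyze the other lines with $\mathcal H$ fixed to the true hub set.

If $h$ has level $a'$, the sum in line 3 has mean $a'\omega$ or $a'\omega+1$. For large $L_0$, Hoeffding's inequality gives
\[
\Pr(\hat a(h,x)=a)\le100^{-|a-a'|}\quad\text{for all integers }a.
\]
In particular $\hat a(h,x)=a'$ with probability above $0.9$. Note also that $b_{a'}/b_a=s_{a'}/s_a\le3^{|a-a'|}$.

The summands of $T(x,a)$ are independent. So are the two factors of each summand, because line 3 omits $x$. If $x$ is joined to a bundle of level $a$, then $\E T(x,a)\ge0.9s_a$. For any other connector the mean is at most $2s_a\sum_{j\ge1}0.03^j<0.1s_a$. For all remaining vertices it is at most $1\le0.1s_a$. In every case
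\[
\operatorname{Var}T(x,a)\le C\sum_{a'}b_{a'}s_{a'}100^{-|a-a'|}\le C'b_as_a,
\]
with $C'$ depending only on $p,q$. By Bernstein's inequality, each comparison in line 5 fails with probability $\exp(-\Omega(s_a/b_a))=n^{-\Omega(L)}$. A union bound over the at most $n^2$ pairs $(x,a)$ completes the proof of Theorem~\ref{thm}.
\end{IEEEproof}

\section{Performance Evaluation}\label{sec:eval}
Our evaluation is analytic, since it concerns all base classifiers. We consider certified accuracy, two-class tasks, and the choice of noise.

\subsection{Certified Accuracy}
Certified accuracy at radius $r$ is the fraction of test graphs that are both classified correctly and certified at that radius.

\begin{corollary}\label{cor:acc}
Take a test set with $K$ equally frequent classes from a family in Theorem~\ref{thm}. Under the abstention rule of \cite{gao}, the expected certified accuracy is at most $\alpha+K_{1/2}/K$. This holds for every base classifier, sample size, radius and method of computing the radius.

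Conversely, for each family in the definition of $\Phi$ and each constant $\rho$, there is a task with $e^{\Omega(\Phi(n))}$ classes whose expected certified accuracy at radius $\rho\log n$ is $1-o(1)$, using polynomially many samples.
\end{corollary}
\begin{IEEEproof}
Outside at most $K_{1/2}$ classes, the correct label has probability below $1/2$ at every test graph. Its lower confidence bound then exceeds $1/2$ with probability at most $\alpha$.

For the converse, use the constructions above and $M=\lceil n^{A/2}\rceil$. With probability $1-o(1)$ all votes are correct. The Clopper--Pearson bound is then $\alpha^{1/M}=1-O(n^{-A/2})$, which satisfies (\ref{eq:radius}) if $A>2\rho\log\lambda$.
\end{IEEEproof}

\subsection{Two-Class Tasks}
With only two labels, the theorem limits the number of graphs that can be memorized.

\begin{corollary}\label{cor:two}
Let $\varepsilon>0$. Suppose that for every $\pm1$ labeling of members $G_1,\dots,G_t$ of a family, some base classifier $\frac{1+\varepsilon}2$-attains the assigned label at each $G_i$. Then $t\le2\varepsilon^{-2}K_{\varepsilon^2/2}$.
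\end{corollary}
\begin{IEEEproof}
We use a standard argument about $L_1$ spaces (cf.\ \cite{dor}). Let $P_i$ be the law of the isomorphism class of $\widetilde G_i$. The hypothesis gives $\|\sum_i\pm P_i\|_1\ge\varepsilon t$ for all signs. Averaging over the signs and using Cauchy--Schwarz twice,
\[
\varepsilon t\le\sum_y\Big(\sum_iP_i(y)^2\Big)^{1/2}\le\Big(t\sum_y\max_iP_i(y)\Big)^{1/2}.
\]
So the maximum-likelihood classifier with labels $1,\dots,t$ has average success probability at least $\varepsilon^2$. At least $\varepsilon^2t/2$ of its labels are therefore $\varepsilon^2/2$-attained.
\end{IEEEproof}

For the noise of \cite{gao}, the worst-case error after one flip is $(1-p_A)\beta/(1-\beta)$ if $p_A\ge\beta$, and at least $\beta$ otherwise. So the two-class Neyman--Pearson certificate reaches radius one only if
\begin{equation}\label{eq:one}
1-p_A<\frac{1-\beta}{2\beta}.
\end{equation}
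Corollary~\ref{cor:two} then applies with $\varepsilon=(2\beta-1)/\beta$. Thus the largest set of graphs whose every labeling can be certified in this way has size $e^{\Theta(\Phi(n))}$, where the lower bound comes from merging labels in our constructions. For bounded degree its size is $O(1)$.

\subsection{Impact of the Noise}
With a fixed sample budget, letting $\beta$ depend on $n$ does not avoid the bounds. The Clopper--Pearson bound never exceeds $\alpha^{1/M}$. By (\ref{eq:one}), the algorithm of \cite{gao} can then certify one flip only if $\beta<\beta_0:=\alpha^{1/M}$. A randomized base classifier can simulate any $\beta\in(1/2,\beta_0)$ from $\beta_0$ by making further flips. So the upper bounds for $\beta_0$ cover all these choices.

Removing insertions does avoid them. The following result quantifies the benefit of sparsity-preserving noise \cite{boj}.

\begin{proposition}
Fix an integer $r\ge1$ and $A>0$, and take $q=0$, $p=1/(3r)$. Then forests have $\log K_{1-n^{-A}}=\Omega(n/\log^4n)$, with all these classes certified at radius $r$.
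\end{proposition}
\begin{IEEEproof}
Let $t=\lceil L\log n\rceil$. Encode a nonempty set $J\subseteq\{1,\dots,\lceil2\log_2n\rceil\}$ by a root that has, for each $a\in J$, exactly $t$ children with $a^2t$ leaves each. This tree has $O(\log^5n)$ vertices. So an $n$-vertex forest can encode any $k=\Omega(n/\log^5n)$ distinct sets, which gives at least $n^k$ labels.

By Chernoff bounds, two things hold with probability at least $1-n^{-A}$. Each root keeps at least two children for each $a\in J$. Each child keeps a number of leaves within $pta/3$ of $pta^2$. These intervals are positive and disjoint, so the components of diameter four reveal all the sets $J$.

Two graphs that differ in at most $r$ pairs can be coupled to have the same noisy version with probability at least $1-rp=2/3$. After an attack, the label therefore keeps probability at least $2/3-n^{-A}>1/2$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
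We have determined, up to a constant in the exponent, how many classes of trees, planar graphs and graphs of bounded degeneracy can be certified by edge-flip smoothing. The existing certificate already reaches these orders, and no invariant base classifier exceeds them. Going further requires a different noise, and on forests deletion-only noise comes within a polylogarithmic factor of the largest possible exponent.

The results are asymptotic, with constants that depend on the noise level, so they give no numerical limit for small benchmarks. They also concern topology alone, since node features can identify vertices. The corresponding orders for graphs with a bounded number of node types, and for insertion rates that tend to zero with $n$, remain open.

\end{document}
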